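# Confident Mixup Selects Halfspaces on Log-Concave Data with Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive-unlabeled learner Dist-PU asks a model to match the class prior, to agree with itself under Mixup, and to be confident on both real and mixed inputs. We ask which classifiers can meet these demands together. In the population, with the Brier score and midpoint mixing, the question reduces to a three-point test: two inputs with the same predicted label should pass that label to their mixture. We prove that any classifier failing this test with probability $\varepsilon$ is $O(\sqrt\varepsilon)$-close to a halfspace, provided the data are log-concave with bounded standardized Fisher information, and the predicted prior and mixing proportion stay away from $0$ and $1$. The constant depends on neither the dimension nor the model class. The exponent is optimal, and the statement is false for log-concave data without a Fisher information bound. As a by-product, halfspaces can be tested with a dimension-free number of queries under an unknown distribution of this kind.

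## 1. Introduction

Many learning tasks provide a few positive examples, a large unlabeled pool, and no negative examples. In this positive-unlabeled (PU) setting, much of the supervision must come from losses placed on the unlabeled pool. Dist-PU, due to Zhao et al. [1], uses four of them. Label distribution alignment ties the mean prediction to the class prior. An entropy term rules out the constant score. A Mixup term with self-predicted targets is meant to counter confirmation bias, and a second entropy term acts on the mixed inputs.

The first two terms vanish on every confident labeling with the right class proportion, however wrong it is. Any further preference must therefore come from the last two. These pull against each other: Mixup asks for intermediate scores between differently labeled inputs, and the entropy term penalizes such scores. This suggests a question.

> *Which aligned classifiers reconcile Mixup with confidence on the mixed inputs?*

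Linear classifiers are natural candidates, because both of their decision regions are convex. Nevertheless, it is not clear that they are the only ones in high dimension. Mixed points and real points then occupy almost disjoint regions, so a flexible model can label the two separately. We show that on log-concave data with bounded Fisher information, this freedom does not help. We make three contributions.

- We reduce the population unlabeled loss of Dist-PU to the failure rate of a three-point test. The reduction holds for the Brier score, midpoint mixing, and a Mixup weight no larger than $1/2$ or the weight of the mixed entropy (Proposition 1).
- We prove that failure rate $\varepsilon$ forces distance $O(\sqrt\varepsilon)$ from a halfspace, uniformly over dimensions and measurable scores (Proposition 2). This requires log-concave data with bounded standardized Fisher information, and a predicted prior and mixing proportion bounded away from $0$ and $1$.
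- We show that the exponent is sharp. We also construct log-concave distributions, with no Fisher information bound, on which an almost perfectly consistent classifier is almost uncorrelated with every halfspace (Proposition 3).

## 2. Related work

One line of work concerns PU objectives and their regularizers. The estimators uPU [2] and nnPU [3] rewrite the classification risk using the class prior. Dist-PU [1] has a generalization bound for its alignment risk, which does not involve its regularizers. Entropy minimization [4] and Mixup [5] with predicted targets [6] come from earlier work, and Mixup also appears in VPU [7] and MixPUL [8]. Analyses of Mixup such as [9, 10] keep the labels fixed, whereas here the labeling is the unknown. The self-training theory of [11] treats consistency under input transformations and assumes separated classes.

Another line tests whether a function is a halfspace. Dimension-free tests are known for Gaussian space and discrete cubes [12, 13]. For balanced labels, Gaussian data and midpoints, our failure rate is a deficit in Borell's noise stability inequality, and its nonnegativity is the triangle inequality used in [14]. Stability of Borell's inequality was proved in [13], and with exponent $1/2$ up to a logarithm in [15]. Unknown rotation-invariant distributions on $\mathbb R^d$ admit a test with $\tilde O(\sqrt d)$ samples [16]. Arbitrary distributions require $\tilde\Omega(d)$ queries [17], and a recent distribution-robust Gaussian test uses $O(d^{2/3})$ [18]. We know of no earlier dimension-free guarantee for unknown log-concave distributions with bounded Fisher information.

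Our proof borrows several ideas. Decoding a label by a vote over random partners goes back to Blum, Luby and Rubinfeld [19]. Differentiating such an average through the Fisher score is due to Johnson and Barron [20], who treated real-valued additive functions. In Gaussian space, boundary normals were used to control the distance to a halfspace in [21]. We use Klartag's needle decomposition [22] and the Kannan–Lovász–Simonovits (KLS) theorem, proved in [23] using a criterion of Song and Zhang. Controlling needle lengths through the guiding function follows [22, 24]. Our counterexample exploits the fast rates of nonregular location estimation [25].

## 3. Methodology

### 3.1. Problem setting

Let $X,Y$ be independent unlabeled inputs with density $p$ on $\mathbb R^d$, $d\ge2$. The class priors are $\pi_P\in(0,1)$ and $\pi_N=1-\pi_P$. A *score* is any Borel function $s:\mathbb R^d\to[0,1]$, and $\pi_s=\mathbb E s(X)$. A *halfspace* is a function $h(x)=\mathbf 1\{\langle w,x\rangle>b\}$ with $w\ne0$. For $0<\pi_s<1$, put
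$$D(s)=\min\{\mathbb E|s(X)-h(X)| : h\text{ a halfspace},\ \pi_h=\pi_s\}.$$
The minimum exists because halfspaces of a given mass form a compact subset of $L^1(p)$.

For a mixing proportion $\lambda$, write
$$s_1=s(X),\qquad s_2=s(Y),\qquad s'=s(\lambda X+(1-\lambda)Y).$$
The *violation rate* is
$$\varepsilon_\lambda(s)=\mathbb E\big[s_1s_2(1-s')+(1-s_1)(1-s_2)s'\big].\tag{1}$$
For a binary score, this is the probability that the two parents agree and their mixture disagrees with them. It is zero for every halfspace.

For log-concave $p$, make an affine change of variables so that $p$ is isotropic, meaning that it has mean zero and identity covariance. Its *standardized Fisher information* is then
$$J=\sup_{|\theta|=1}\int\frac{(\partial_\theta p)^2}{p},$$
with $J=\infty$ if $p$ has no integrable weak gradient. Always $J\ge1$. Gaussians have $J=1$, and affine images of Laplace products have $J=2$. Any log-concave law with covariance $\Sigma$ has $J\le1+\sigma^{-2}$ after independent $N(0,\sigma^2\Sigma)$ noise is added.

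Throughout, $c$ and $C$ are positive universal constants whose values may change.

### 3.2. Label distribution alignment and entropy minimization

Take the Brier score $l(t',t)=t(1-t')^2+(1-t)t'^2$, whose entropy is $l(t,t)=t(1-t)$. The population unlabeled part of Dist-PU, with Mixup on unlabeled pairs, becomes
$$L_U(s)=|\pi_s-\pi_P|+\mu L_{ent}+\nu L_{mix}+\gamma L'_{ent},$$
where
$$L_{ent}=\mathbb E\,l(s_1,s_1),\quad L_{mix}=\mathbb E\,l(s',\lambda s_1+(1-\lambda)s_2),\quad L'_{ent}=\mathbb E\,l(s',s').$$
Define the excess loss $\Delta(s)=L_U(s)-\nu\pi_P\pi_N$.

**Proposition 1.** *Let $\lambda=1/2$. For every density and every score,*
$$L_{mix}+L'_{ent}=\pi_s(1-\pi_s)+\varepsilon_{1/2}(s).\tag{2}$$
*If also $\mu\ge0$ and $0<\nu\le\min(\gamma,1/2)$, then*
$$\Delta(s)\ge\tfrac12|\pi_s-\pi_P|+\nu\,\varepsilon_{1/2}(s),\tag{3}$$
*and $\Delta(h)=0$ for every halfspace of mass $\pi_P$.*

*Proof.* We have $l(s',t)+l(s',s')=s'+t-2s't$. The integrand in (1) equals $s_1s_2+s'(1-s_1-s_2)$. Taking $t=(s_1+s_2)/2$ and using independence gives (2). For (3), drop the nonnegative terms $\mu L_{ent}$ and $(\gamma-\nu)L'_{ent}$, and use that $t(1-t)$ is $1$-Lipschitz on $[0,1]$. A halfspace has zero entropy and zero violation rate. ∎

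The same quantity governs the cross-entropy loss of [1] on saturated scores. If logits are clamped to $[-M,M]$, the entropy terms are smallest for $s=\operatorname{sigmoid}(M(2f-1))$ with $f$ binary. For such a score,
$$l_{bce}(s',t)=\log(1+e^{-M})+M(f'+t-2f't),\qquad s-\tfrac12=\tanh(M/2)\,(f-\tfrac12).$$
Its midpoint Mixup loss is therefore a constant plus $M\tanh(M/2)\,[\pi_f(1-\pi_f)+\varepsilon_{1/2}(f)]$. Once alignment fixes $\pi_f$, only the violation rate remains.

### 3.3. Confirmation bias

We now ask whether a nonlinear labeling can have a small violation rate. The following is our main result.

**Proposition 2.** *Let $p$ be log-concave with $J<\infty$, and let $0<\kappa\le1/2$. If $\lambda$ and $\pi_s$ lie in $[\kappa,1-\kappa]$, then*
$$\boxed{\,D(s)\le (J/\kappa)^{C}\sqrt{\varepsilon_\lambda(s)}\,.}$$

The proof is in the supplementary materials. It replaces the classifier by a vote over random mixing partners, which is smooth because $J$ is finite. A small violation rate forces the gradient of this vote to be nearly constant along the decision boundary. A directed isoperimetric inequality then shows that the classifier is close to a halfspace.

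**Corollary 1.** *Assume $\lambda=1/2$, $\mu\ge0$ and $0<\nu\le\min(\gamma,1/2)$. Let $p$ be log-concave with $J<\infty$, and put $\kappa=\min(\pi_P,\pi_N)$. Every score is within $L^1(p)$-distance $(J/\kappa)^C\sqrt{\Delta(s)/\nu}$ of a halfspace of mass $\pi_P$. These halfspaces are the only minimizers of $L_U$, up to null sets.*

*Proof.* The bound is trivial if $\Delta>\kappa/4$. Otherwise (3) gives $|\pi_s-\pi_P|\le2\Delta\le\kappa/2$. Apply Proposition 2 with $\kappa/2$, then move the threshold at a cost of at most $2\Delta$. ∎

In this regime, the corollary says which mistakes the unlabeled loss can detect. A labeling pays at least a constant multiple of its squared distance from the aligned halfspaces, even if it is the ground truth. A wrong aligned halfspace pays nothing, so only the labeled positives can correct it.

Proposition 2 also gives a label-free check that a black-box classifier is nearly linear.

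**Corollary 2.** *Suppose we can sample from an unknown log-concave density with standardized Fisher information at most $J$, and can query a binary classifier $f$. For $0<\eta\le1/2$, a nonadaptive test with $(J/\eta)^C$ samples and queries always accepts halfspaces. With probability at least $2/3$, it rejects any $f$ at distance at least $\eta$ from all halfspaces.*

*Proof.* Query independent triples $X$, $Y$, $(X+Y)/2$, and reject on a violation. Halfspaces approximate both constant functions, so an $\eta$-far $f$ has $\pi_f\in[\eta,1-\eta]$. Proposition 2 then gives $\varepsilon_{1/2}(f)\ge(\eta/J)^C$. ∎

## 4. Analysis

### 4.1. Ablation studies

We examine the ingredients of Proposition 2 through examples rather than experiments.

**Proposition 3.**

1. *For the standard Gaussian and each $0<t\le1/2$, some binary $f$ has $\pi_f=1/2$, $\varepsilon_{1/2}(f)\le6t^2$ and $D(f)\ge t/3$.*
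2. *For each $\eta>0$, there are a dimension, a log-concave density and a binary $f$ with $\pi_f=1/2$ and $\varepsilon_{1/2}(f)\le\eta$, such that $\mathbb E|f-h|\ge1/2-\eta$ for every halfspace $h$.*

The first part shows that the square root is optimal. The second shows that log-concavity alone gives no dimension-free guarantee at any rate. Both are proved in the supplementary materials.

A single log-concave component is not essential. Suppose $p=\sum_{j\le k}\omega_jp_j$, where each $p_j$ is log-concave with standardized Fisher information at most $J$. The componentwise violation rates satisfy $\sum_j\omega_j^2\varepsilon_j\le\varepsilon_\lambda(s)$. Proposition 2 and Cauchy–Schwarz give, for $0<\kappa\le\min(\lambda,1-\lambda)$,
$$\sum_j\omega_j\inf_h\mathbb E_{p_j}|s-h|\le\kappa+(J/\kappa)^C\sqrt{k\,\varepsilon_\lambda(s)}.$$
The term $\kappa$ covers components on which the mean of $s$ lies outside $[\kappa,1-\kappa]$.

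### 4.2. Effect of hyper-parameters

**The parameters $\alpha$ and $\gamma$.** For general $\lambda$, identity (2), written with $\varepsilon_\lambda$, gains the term $(\lambda-\frac12)\mathbb E[(s_1-s_2)(1-2s')]$. If $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\ge1$, then $\mathbb E|\lambda-\frac12|\le\alpha^{-1/2}$. Moreover, some $\lambda\in[1/4,3/4]$ has at most twice the average violation rate. Since $L'_{ent}\le1/4$, the distance bound of Corollary 1 extends to Beta mixing and any $\gamma\ge0$, with $\Delta$ replaced by
$$\Delta+\nu\alpha^{-1/2}+(\nu-\gamma)_+/4.$$

**Scope.** Corollary 1 concerns the unlabeled loss only, and the labeled term can move a minimizer of the full objective away from halfspaces. Zhao et al. also train with cross-entropy and search over $\gamma\le0.3$ and $\nu\le10$, so we do not claim that their trained networks are linear. Proposition 2 itself involves no loss weights and applies to a score however it was obtained.

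## 5. Conclusion

In the regime of Proposition 1, the unlabeled loss of Dist-PU acts as a test for halfspaces. On log-concave data with bounded Fisher information, the test has the optimal square-root stability in every dimension. Without that bound, it can miss a classifier that is almost uncorrelated with every halfspace. The best dependence on $J$ remains open, as does the form of the minimizers when $\gamma$ is much smaller than $\nu$.

## Supplementary materials

### A. Known results

**(T1) KLS theorem** [23, Theorem 1.1]. If $Q$ has a log-concave density and covariance at most $\sigma^2I$, every Lipschitz $F$ satisfies
$$\operatorname{Var}_QF\le C\sigma^2\int|\nabla F|^2dQ,\qquad \inf_b\int|F-b|\,dQ\le C\sigma\int|\nabla F|\,dQ.$$
The second form follows from the first by the Buser–Ledoux inequality; see [26].

**(T2) Needle decomposition** [22, Theorems 1.2 and 1.5]. Let $Q$ have a smooth, positive, log-concave density on an open convex set, and let $\varphi$ be bounded with $\int\varphi\,dQ=0$. Then $Q$ is a mixture of log-concave probability measures $Q_I$ on line intervals or points, with $\int\varphi\,dQ_I=0$ for almost every $I$. A single $1$-Lipschitz function $u$ increases at unit speed along almost every $I$.

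**(T3) Low-dimensional estimates** [27, 28]. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at least $c\min(t,1-t)/\sigma$ at its $t$-quantile. An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-c|y|}$.

We also use that marginals and convolutions of log-concave densities are log-concave.

### B. Directed isoperimetry

For a unit vector $\xi$ and a Lipschitz function $F$, define almost everywhere
$$N_\xi F=\min_{t\ge0}|\nabla F-t\xi|.$$

**Lemma 1.** *Let $Q$ be as in (T2), with covariance at most $\sigma^2I$. For $b\in\mathbb R$, put $A_1=\{F=1,\langle\xi,x\rangle<b\}$ and $A_0=\{F=0,\langle\xi,x\rangle>b\}$. Then*
$$Q(A_1)\,Q(A_0)\le C\sigma\int N_\xi F\,dQ.$$

*Proof.* Assume $a_i=Q(A_i)>0$, and apply (T2) to $\mathbf 1_{A_1}/a_1-\mathbf 1_{A_0}/a_0$. Then $Q_I(A_i)=z_Ia_i$ for both $i$, where $\mathbb E_Iz_I=1$ and $z_I\le1/\max_i a_i$. The standard deviation $\sigma_I$ of a needle equals that of $u$ under $Q_I$. By (T1),
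$$\mathbb E_I\sigma_I\le(\operatorname{Var}_Qu)^{1/2}\le C\sigma.$$

If $z_I>0$, the needle has a unit direction $\theta$ with $\langle\theta,\xi\rangle>0$, so $-\partial_\theta F\le N_\xi F$. Between the supremum of $A_1$ and the infimum of $A_0$ along the needle, $F$ falls from $1$ to $0$. By (T3), the needle's density there is at least $cz_I\min_i a_i/\sigma_I$. Hence
$$\int N_\xi F\,dQ\ge c\,\min_i a_i\cdot\mathbb E_I[z_I/\sigma_I],$$
where needles with $z_I=0$ contribute zero. Finally, Cauchy–Schwarz gives
$$1\le\mathbb E_I[z_I/\sigma_I]\;\mathbb E_I[z_I\sigma_I]\le\mathbb E_I[z_I/\sigma_I]\cdot\frac{C\sigma}{\max_i a_i}.\qquad∎$$

**Lemma 2.** *Let $p$ be smooth, positive, isotropic and log-concave. Let $f$ be binary with $\pi_f\in[\kappa,1-\kappa]$. For any Lipschitz $F$ and unit $\xi$,*
$$D(f)\le C\kappa^{-1/2}\eta,\qquad\text{where }\ \eta=\Pr(F\ne f)+\mathbb E N_\xi F.$$

*Proof.* Let $U$ be the quantile rank of $\langle\xi,X\rangle$, which is uniform on $(0,1)$. Put $u_0=1-\pi_f$ and
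$$a=\Pr(f=1,U<u_0)=\Pr(f=0,U>u_0).$$
Then $D(f)\le2a$, and we may assume $a>4\eta$.

Consider a slab $S=\{U\in I\}$, where $I=(u_1,u_3)\cap(0,1)$ and the distance from $u_0$ to $I$ is at most $|I|$. We claim that the conditional covariance on $S$ has norm at most $C/\kappa$. This is immediate if $|I|\ge\kappa/4$. Otherwise $I\subset[\kappa/2,1-\kappa/2]$, so the density of $\langle\xi,X\rangle$ is at least $c\kappa$ throughout the slab. For any unit $\theta$, apply (T3) in a plane containing $\theta$ and $\xi$. It gives $\mathbb E[\langle\theta,X\rangle^2\mid U]\le C/\kappa$ on $S$, proving the claim.

For $u_2\in I$, Lemma 1 now gives, with $K=C\kappa^{-1/2}$,
$$\Pr(F=1,u_1<U<u_2)\,\Pr(F=0,u_2<U<u_3)\le K\Pr(S)\,\mathbb E[\mathbf 1_SN_\xi F].\tag{4}$$

Take $(u_1,u_2,u_3)=(u_0+2^ka,\ u_0+2^{k+1}a,\ u_0+2^{k+2}a)$ for each $k\ge1$ with $u_2<1$. The first factor in (4) is at least $2^ka-a-\eta\ge\frac38\,2^ka$, while $\Pr(S)\le3\cdot2^ka$. The second factor is thus at most $8K\,\mathbb E[\mathbf 1_SN_\xi F]$. Each point lies in at most two of these slabs, so
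$$\Pr(F=0,U>u_0+4a)\le16K\eta.$$
Symmetrically, $\Pr(F=1,U<u_0-4a)\le16K\eta$.

Suppose $a>64K\eta$, and take $(u_1,u_2,u_3)=(u_0-4a,u_0,u_0+4a)$. Both factors on the left of (4) are at least $a-\eta-16K\eta\ge a/2$. Then $a^2/4\le8Ka\eta$, a contradiction. ∎

### C. Proof of Proposition 2

**Reductions.** For scores $f,g$, set $G(x,y)=g(\lambda x+(1-\lambda)y)$ and
$$\varepsilon(f,g)=\pi_f^2+\mathbb E\big[G(X,Y)(1-f(X)-f(Y))\big].$$
Then $\varepsilon_\lambda(s)=\varepsilon(s,s)$. For binary functions, $\varepsilon(f,g)=\Pr(f(X)=f(Y)\ne G(X,Y))$.

It suffices to prove $D(f)\le(J/\kappa)^C\sqrt{\varepsilon(f,g)}$ for binary $f,g$. Indeed, averaging over thresholds gives a binary $g=\mathbf 1\{s>t\}$ with $\varepsilon(s,g)\le\varepsilon(s,s)$. Choose binary $f_n$ with the same $p$-integral as $s$ on each cube of a grid of mesh $1/n$. Then $\mathbb E[f_n\varphi]\to\mathbb E[s\varphi]$ for every bounded measurable $\varphi$, so $\varepsilon(f_n,g)\to\varepsilon(s,g)$. Along a subsequence, the halfspaces attaining $D(f_n)$ converge to a halfspace $h$. Since $|s-h|=h+s(1-2h)$, we get $\mathbb E|s-h|=\lim D(f_n)$.

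By affine invariance, we take $p$ isotropic. We may also take it smooth and positive, with integrable derivatives. To see this, convolve with $N(0,\sigma^2I)$. This multiplies $J$ by at most $1+\sigma^2$, and the result converges to $p$ in total variation as $\sigma\to0$.

Write $A\lesssim B$ for $A\le(J/\kappa)^CB$, and $A\asymp B$ when both directions hold. Fix any $\delta>0$ with $\varepsilon(f,g)\le\delta^2$. We must show $D(f)\lesssim\delta$, so we may assume $\delta\le(J/\kappa)^{-C_0}$ for a sufficiently large universal $C_0$. Let $\phi(t)=\min(1,\max(0,t))$.

**The vote.** Put $\beta=\lambda/(1-\lambda)\asymp1$, so that $G(x+z,y)=G(x,y+\beta z)$. For a weight $0\le q\le p$ with integrable weak gradient, define
$$a(x)=\int(G(x,y)-f(y))_+\,q(y)\,dy,\qquad b(x)=\int(G(x,y)-f(y))_-\,q(y)\,dy,$$
$$v=a-b,\qquad e=\min(a,b),\qquad w=-\beta\int f\,\nabla q.$$
Note that $a+b=|v|+2e$. Since $q\le p$, we have $\mathbb E[fb+(1-f)a]\le\delta^2$. Equivalently,
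$$\mathbb E\big[e+|v|\,\mathbf 1\{f\ne\mathbf 1_{\{v>0\}}\}\big]\le\delta^2.\tag{5}$$
Moving a translation from $G$ onto $q$ shows that $v$ is continuously differentiable, with
$$\nabla v(x)-w=-\beta\int(G(x,y)-f(y))\,\nabla q(y)\,dy.\tag{6}$$

**Step 1: finding a direction.** Take $q=p$ and $w_0=-\int f\nabla p$. We show that $|w_0|\asymp1$. Cauchy–Schwarz gives $|w_0|\le\sqrt J$ and, by (6),
$$|\nabla v-\beta w_0|^2\le\beta^2J(|v|+2e).\tag{7}$$

Let $v^*$ be the vote with the two parents exchanged. Put $S=\{|v|\le\delta,f=0\}$ and $S^*=\{|v^*|\le\delta,f=1\}$. If $X\in S$ and $Y\in S^*$, then $G(X,Y)$ differs from $f(Y)$ or from $f(X)$. Given $X$, the first event has probability $|v|+2e$, and the second is treated symmetrically. By (5),
$$\Pr(S)\Pr(S^*)\le\delta\Pr(S)+\delta\Pr(S^*)+4\delta^2.$$
One of the two probabilities is therefore at most $4\delta$. Replacing $(f,g,\lambda)$ by $(1-f,1-g,1-\lambda)$ exchanges the two sets and preserves $|w_0|$. So assume $\Pr(S)\le4\delta$.

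Let $F_0=\phi(2+2v/\delta)$. Outside $S$, the event $F_0\ne f$ implies $|v|>\delta/2$ and $f\ne\mathbf 1_{\{v>0\}}$. Thus (5) gives $\Pr(F_0\ne f)\le6\delta$.

The gradient of $F_0$ vanishes almost everywhere outside $\{0<F_0<1\}$. This set has probability at most $6\delta$, and $|v|\le\delta$ on it. By (5), (7) and Cauchy–Schwarz,
$$\mathbb E|\nabla F_0|\le12\beta|w_0|+14\beta\sqrt{J\delta}.$$
On the other hand, (T1) gives $\kappa-6\delta\le C\,\mathbb E|\nabla F_0|$. Since $\delta$ is small, $|w_0|\gtrsim1$.

**Step 2: smoothing in that direction.** Put $\xi=w_0/|w_0|$ and $\partial=\partial_\xi$. Log-concavity gives $\partial^2p\le(\partial p)^2/p$. As $\int\partial^2p=0$,
$$\int|\partial p|\le\sqrt J,\qquad\int|\partial^2p|\le2J.\tag{8}$$
Let $r=|w_0|/(16J)\asymp1$, and set
$$\rho(y)=\min\{p(y+r\xi),p(y-r\xi)\},\qquad q(y)=\frac1{2r}\int_{-r}^r\rho(y-t\xi)\,dt.$$
Log-concavity gives $q\le p$. From now on, $a,b,v,e,w$ refer to this $q$.

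Almost everywhere, $\rho$ and its gradient agree with one of two translates of $p$. Hence $\int(\partial_\theta\rho)^2/\rho\le2J$ for every unit $\theta$. Moreover, $\partial q(y)$ is an average of values of $\partial p$ on $y+[-2r,2r]\xi$. Therefore
$$\int|\partial q-\partial p|\le4r\int|\partial^2p|\le|w_0|/2,$$
and so $\zeta:=\langle w,\xi\rangle$ satisfies $\zeta\ge\beta|w_0|/2\gtrsim1$.

Define
$$T(x,y)=\frac1{2r}\int_{-r}^r\big[G(x,y+t\xi)-f(y+t\xi)\big]dt\ \in[-1,1].$$
As $x$ moves along $\xi$, this function is Lipschitz with constant $\Lambda=\beta/(2r)$. Jensen's inequality gives
$$a(x)\ge\int T(x,y)_+\,\rho(y)\,dy,\qquad b(x)\ge\int T(x,y)_-\,\rho(y)\,dy.\tag{9}$$
Equation (6) becomes $\nabla v-w=-\beta\int T\,\nabla\rho$. Consequently,
$$|\nabla v(x)-w|^2\lesssim\int T(x,y)^2\rho(y)\,dy\le|v(x)|+2e(x).\tag{10}$$

Both $v$ and $\partial v$ are Lipschitz on $\mathbb R^d$ with constants $\lesssim1$. Indeed, $\Phi(x)=\int G(x,y)\rho(y)\,dy$ has $|\nabla\Phi|\le\beta\sqrt{2J}$. Up to an additive constant, $v$ is an average of translates of $\Phi$, and
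$$\partial v(x)=\Lambda\big[\Phi(x+r\xi/\beta)-\Phi(x-r\xi/\beta)\big].$$

**Step 3: the gradient near the boundary.** Let $B=\{|v|\le\delta,\ \partial v\ge\zeta/4\}$. We claim that
$$\Pr(B)\lesssim\delta,\qquad\mathbb E\big[\mathbf 1_B|\nabla v-w|\big]\lesssim\delta^2.\tag{11}$$

Choose $r_0\asymp1$ with $r_0\le1/\Lambda$, such that $\partial v$ changes by at most $\zeta/16$ over a distance $2r_0$. Fix a line $L$ parallel to $\xi$. Call $z\in L$ a *crossing* if $v(z)=0$ and $\partial v(z)\ge\zeta/8$.

Along $L$, the function $v$ is strictly increasing within distance $2r_0$ of a crossing. The windows $I_z=z+[-r_0,r_0]\xi$ are therefore disjoint. Every point of $B\cap L$ is within distance $8\delta/\zeta\le r_0$ of a crossing.

For a crossing $z$, put
$$H_z=\max_{I_z}(p+|\partial p|),\qquad m_z=\Big(\int T(z,y)^2\rho(y)\,dy\Big)^{1/2}\le1.$$
Let $\ell$ be the largest number in $(0,r_0]$ such that $p\ge p(z)/2$ on $z+[-\ell,\ell]\xi$. Either $\ell=r_0$ or $p(z)/2\le\ell H_z$. In both cases, $p(z)/\ell\lesssim H_z$.

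For $0<t\le\ell$, we have $v(z+t\xi)>0>v(z-t\xi)$. By (9),
$$e(z+t\xi)+e(z-t\xi)\ge\int\big[T(z+t\xi,y)_-+T(z-t\xi,y)_+\big]\rho(y)\,dy.$$
Since $\Lambda\ell\le1$, the bracket is at least $|T(z,y)|/2$ whenever $t\le\ell|T(z,y)|/2$. Integrating in $t$ gives
$$\int_{I_z}ep\ge\tfrac18\,p(z)\,\ell\,m_z^2.$$
It follows that
$$p(z)m_z\lesssim\Big(H_z\int_{I_z}ep\Big)^{1/2}\le\delta H_z+\delta^{-1}\int_{I_z}ep.$$

For $x\in L$ within distance $8\delta/\zeta$ of $z$, (10) and the Lipschitz bound on $T$ give $|\nabla v(x)-w|\lesssim m_z+\delta$. Also $p(x)\le H_z$ and $|p(x)-p(z)|\lesssim\delta H_z$. Hence
$$p(x)|\nabla v(x)-w|\lesssim p(z)m_z+\delta H_z.$$
Integrating over these points and summing over crossings yields
$$\int_L\mathbf 1_Bp\lesssim\delta\sum_zH_z,\qquad\int_L\mathbf 1_B|\nabla v-w|\,p\lesssim\delta^2\sum_zH_z+\int_Lep.$$
The elementary bound $\max_I|\varphi|\le|I|^{-1}\int_I|\varphi|+\int_I|\varphi'|$ gives
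$$\sum_zH_z\lesssim\int_L\big(p+|\partial p|+|\partial^2p|\big).$$
Integrating over all lines parallel to $\xi$, and using (5) and (8), proves (11).

**Step 4: conclusion.** By (10), there is $\tau\asymp1$ such that $|v|\le\tau$ and $e\le\tau$ together imply $\partial v>\zeta/2$. By (5), the set
$$A=\{|v|\le\tau,\ \partial v\le\zeta/2\}$$
has probability at most $\delta^2/\tau$. Define
$$\chi=\phi(2-2|v|/\tau)\,\phi(2-4\,\partial v/\zeta),\qquad F=(1-\chi)\,\phi(v/\delta).$$
The cutoff $\chi$ vanishes outside $A$ and has Lipschitz constant $\lesssim1$. Hence $\mathbb E|\nabla\chi|\lesssim\delta^2$.

Since $\delta\le\tau/2$, any point with $|v|\le\delta$ and $\chi<1$ lies in $B$. Thus, almost everywhere,
$$N_{w/|w|}F\le|\nabla\chi|+\delta^{-1}\mathbf 1_B|\nabla v-w|.$$
By (11), the expectation of the right side is $\lesssim\delta$.

Outside $A\cup B$, we have $|v|>\delta$ and $F=\mathbf 1_{\{v>0\}}$. So (5) gives
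$$\Pr(F\ne f)\le\Pr(A)+\Pr(B)+\delta\lesssim\delta.$$
Lemma 2 now yields $D(f)\lesssim\delta$. ∎

### D. Proof of Proposition 3

**Part 1.** Take $f(x)=\mathbf 1\{x_1\in(-t,0]\cup(t,\infty)\}$, which has mass $1/2$. A violation forces $|X_1|,|Y_1|\le3t$, so $\varepsilon_{1/2}(f)\le(6t)^2/(2\pi)\le6t^2$.

For any halfspace $h$, the function $x\mapsto\mathbb E[h\mid X_1=x]$ is monotone. If it is nondecreasing, the conditional errors at $x$ and $-x$ sum to at least $1$ for $0<x<t$. If it is nonincreasing, the same holds for $x>t$. Hence
$$\mathbb E|f-h|\ge\min\{\Pr(0<X_1<t),\Pr(X_1>t)\}\ge t/3.$$

**Part 2.** Let $U$ be uniform on $[-1,1]^n$, let $\bar U$ be the mean of its coordinates, and put
$$X=U-\bar U\mathbf 1,\qquad W=\sqrt n\,\bar U.$$
The vector $X$ has a log-concave density on $\mathbf 1^\perp\cong\mathbb R^{n-1}$. We build a classifier that recovers the sign of the discarded coordinate $W$ on both real and mixed inputs.

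For $\tau>0$, define on $[-1,1]$
$$\psi(y)=\frac1{1+\tau-y}-\frac1{1+\tau+y}.$$
On this interval, $\psi^2\le\psi'$. Extend $\psi$ to an odd $C^2$ function on $\mathbb R$ with bounded second derivative. Set $f(x)=\mathbf 1\{\sum_i\psi(x_i)<0\}$, breaking ties by the sign of $x_1$. Symmetry gives $\pi_f=1/2$.

Let $V$ be either $U$ or $(U+U')/2$, where $U'$ is an independent copy of $U$. The coordinates of $V$ are independent, and are uniform or triangular respectively. Put $m=\mathbb E\psi'(V_1)$. For fixed $\tau$, Taylor's theorem and the law of large numbers give
$$-\frac1{m\sqrt n}\sum_i\psi(V_i-\bar V)=\sqrt n\,\bar V-\frac1{m\sqrt n}\sum_i\psi(V_i)+o_P(1).$$
The second term on the right has mean zero and variance at most $1/m$. In both cases $\mathbb E(1-|V_1|)^{-2}=\infty$, so $m\to\infty$ as $\tau\to0$. The first term has a nondegenerate normal limit.

Let $n\to\infty$ and then $\tau\to0$. With probability tending to one, the labels of the two parents and their midpoint are
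$$\mathbf 1\{W>0\},\qquad\mathbf 1\{W'>0\},\qquad\mathbf 1\{W+W'>0\}.$$
These labels never form a violation, so $\varepsilon_{1/2}(f)\to0$.

It remains to show that halfspaces in $X$ disagree with $\mathbf 1\{W>0\}$ with probability tending uniformly to $1/2$. Take any sequence of such halfspaces, written $\{\langle a,U\rangle>b\}$ with $|a|=1$ and $\sum_ia_i=0$. Let $K$ index the $\lfloor\sqrt n\rfloor$ largest values of $|a_i|$.

The coordinates in $K$ contribute $o_P(1)$ to $W$. Outside $K$, we have $|a_i|\le|K|^{-1/2}\to0$, and
$$\operatorname{Cov}\Big(\sum_{i\notin K}a_iU_i,\ n^{-1/2}\sum_{i\notin K}U_i\Big)=-\frac1{3\sqrt n}\sum_{i\in K}a_i=O(n^{-1/4}).$$
By Lindeberg's theorem, every weak limit point of $(\langle a,U\rangle,W)$ has independent components. Both marginals are log-concave with variance $1/3$, so their densities are uniformly bounded by (T3). Since $W$ is symmetric, the disagreement probability tends to $1/2$. Choosing $\tau$ small and then $n$ large finishes the proof. ∎
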